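# Exact Conditions for Data-Driven Stabilization of Linear-Threshold Networks with Selective Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when an unknown linear-threshold network can be globally stabilized, from state-input samples, to a reference in the interior of its state space. The available data-driven designs use $2^n$ linear matrix inequalities (LMIs) for $n$ nodes, and we show that they are feasible only with $n$ independent inputs. We replace this requirement by selectivity: the input can adjust any one node while silencing all the others. Three suitably arranged inputs achieve this for any $n$. For selective inputs and rich noise-free data, we prove that one LMI and one linear equation are necessary and sufficient for global exponential stabilization, whatever the connectivity. The controller is an explicit nonlinear static feedback. The same holds for two further classes, one of which contains single-input networks of every size. We also determine all nonzero input matrices for which the test is exact regardless of the connectivity. Finally, we give guarantees under small disturbances and data noise, and an exact condition for adding error integration.

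## I. Introduction

Linear-threshold networks describe interacting populations whose activity is nonnegative and saturates, and they are a standard model of neuronal firing rates. Their weights are rarely known, and stimulation devices usually have far fewer channels than there are populations. This paper develops data-driven stabilization results for such underactuated networks.

*Literature review.* The closest work is that of Wang, Duong-Tran and Cortés [1]. From sufficiently rich noise-free data, they synthesize an affine controller with a feed-forward term [1, Theorem IV.4] and a controller with error integration [1, Theorem V.4]. Each result is a sufficient condition made of $2^n$ LMIs, with a more restrictive version made of $O(n)$ LMIs. Noise is examined in simulation.

For known models, Nozari and Cortés [2] study stability and selective inhibition. Retnaraj et al. [3] prove that Lyapunov diagonal stability implies global exponential stability of continuous-time firing-rate networks. Gokhale et al. [4] design contracting feedback and low-gain integral controllers through LMIs. These certificates are sufficient conditions, and their failure does not rule out other controllers. They may apply to input matrices outside the classes considered here. Controllability has been studied for other recurrent models, with sigmoidal [5] and leaky-ReLU [6] activations.

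Our design borrows several ideas. Large inputs are used to dominate recurrent weights in [5]. Activating single neurons through a shared input is studied for integrate-and-fire ensembles in [7], [8]. Moving along a path of equilibria underlies reference governors [9] and the staircase method [10], and chaining local controllers by priority is due to [11]. Real zeros are a known obstruction to sign-constrained tracking in linear systems, see [12]. The rank condition for integral action is classical [13].

*Statement of Contributions.* We first show that both theorems of [1] require the input matrix $B$ to have rank $n$, in which case closed-form gains are available. Our main result, Theorem IV.4, keeps the data assumption of [1] and considers interior references. Under any of three actuation conditions, the first of which includes $\operatorname{rank}B=n$, it gives a polynomial-size test that is necessary and sufficient for global exponential stabilization. Necessity holds against all controllers. The feedback we construct is nonlinear, and an example shows that affine feedback would not suffice. We then add error integration and a sufficient condition for noisy data. Finally, Theorem VI.1 shows that our two conditions on $B$ alone cannot be weakened.

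*Notation.* We write $x[i]$ for the $i$th entry of $x$, $e_i$ for the $i$th unit vector, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_J$ for the indicator vector of a set $J$. Vector inequalities are entrywise, and $[x]_0^s$ clips each entry to $[0,s]$. The symbols $\operatorname{col}$, $\dagger$ and $*$ denote vertical stacking, the pseudoinverse and a symmetric block. A matrix is Schur if its spectral radius is less than one.

## II. Problem Formulation

Consider a network of $n\ge2$ nodes,
$$x(t+1)=\alpha x(t)+[Wx(t)+Bu(t)+\omega(t)]_0^s. \tag{1}$$
The constants $\alpha\in(0,1)$ and $s>0$ are known. The matrices $W\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$, with rows $w_i^\top$ and $b_i^\top$, are unknown. As in [1], the input is unconstrained. The disturbance $\omega$ is zero unless stated otherwise. Put
$$\beta=1-\alpha,\quad \bar s=s/\beta,\quad A=\alpha I+W,\quad f(x,u)=\alpha x+[Wx+Bu]_0^s .$$
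The state space $\mathcal X=[0,\bar s]^n$ is invariant, and "global" always refers to it.

**Problem 1.** Given samples $\{x_d(k),u_d(k),x_d^+(k)\}_{k=1}^{T_d}$ of (1) and $r\in\operatorname{int}\mathcal X$, decide whether some controller makes $r$ globally asymptotically stable, and if so design one.

We call $r$ *locally stabilizable* if, for each neighborhood $U$ of $r$, every initial state close enough to $r$ admits an input sequence that keeps the state in $U$ and drives it to $r$. Any solution of Problem 1 provides such sequences.

## III. Data-Based Representation and Scope of the Existing Designs

Let $z_d(k)=x_d^+(k)-\alpha x_d(k)$. For node $i$, retain the samples with $0<z_d(k)[i]<s$. Collect their vectors $\operatorname{col}\{x_d(k),u_d(k)\}^\top$ as the rows of $Q_i$, and their values $z_d(k)[i]$ in a row vector $Z_i$. Up to zero padding, these are the data matrices of [1]. We adopt the assumption of [1] throughout.

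**Assumption 1** *(Data richness).* Each $Q_i$ has full column rank.

The retained samples are unsaturated, so
$$Z_i=[w_i^\top\ \ b_i^\top]Q_i^\top,\qquad [w_i^\top\ \ b_i^\top]=Z_i(Q_i^\dagger)^\top. \tag{2}$$
Thus the data determine the network. In all tests and controllers below, $W$, $B$ and $A$ stand for the data-based expressions given by (2).

The decision variables $S_j=\operatorname{col}\{S_{j1},\dots,S_{jn}\}$, $j=1,2$, of [1] are constrained so that $Q_i^\top S_{ji}=\operatorname{col}\{X_j,Y_j\}$ does not depend on $i$. Every pair $(X_j,Y_j)$ is attainable, and (2) gives $\operatorname{diag}\{Z_1,\dots,Z_n\}S_j=WX_j+BY_j$. The hypotheses of [1, Theorem IV.4] therefore read
$$\begin{bmatrix}\bar P&*\\ \alpha\bar P+R(W\bar P+BY_1)&\bar P\end{bmatrix}\succeq0,\qquad W\bar P+B(Y_1+Y_2)=\beta\bar P, \tag{3}$$
for all diagonal $0/1$ matrices $R$, with strict inequality for $R=I$. In the same way, the strict LMI of [1, Theorem V.4] implies that its gains make
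$$\Phi=\begin{bmatrix}A+BK_1&BK_2\\ I&I\end{bmatrix}$$
Schur.

**Proposition III.1** *(The existing designs need full actuation).* Conditions (3) are feasible if and only if $\operatorname{rank}B=n$. The matrix $\Phi$ can be Schur only if $\operatorname{rank}B=n$.

*Proof.* Suppose (3) holds and let $K_j=Y_j\bar P^{-1}$. The strict inequality makes $A+BK_1$ Schur. The equation then shows that $BK_2=I-(A+BK_1)$ is invertible. Conversely, if $\operatorname{rank}B=n$, take $\bar P=I$, $Y_1=-B^\dagger W$ and $Y_2=\beta B^\dagger$. Finally, if $\operatorname{rank}B<n$, then $BK_2\xi=0$ for some $\xi\ne0$, and $\Phi$ fixes $\operatorname{col}\{0,\xi\}$. ∎

**Remark III.2** *(Closed-form gains).* If $\operatorname{rank}B=n$, both conclusions of [1] can be obtained without LMIs. The law $u=B^\dagger(\beta r-Wx)$ gives $x^+-r=\alpha(x-r)$ for every $r\in\mathcal X$, including boundary points.

For interior $r$, take $u=-B^\dagger((W+I)(x-r)+\beta\xi)$ and $\xi^+=\xi+x-r$. Then $y=Wx+Bu$ satisfies
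$$y^+=y-[y]_0^s+\beta r,\qquad x^+-r=\alpha(x-r)+[y]_0^s-\beta r .$$
Each entry of $y$ moves monotonically to that of $\beta r$ and reaches it in finite time, which gives global asymptotic stability. □

## IV. Data-Driven Control with a Governed Reference Input

We consider three alternative conditions on the actuation.

**(A1)** $B$ is *selective*: for each $i$ there is $v_i\in\mathbb R^m$ with
$$b_i^\top v_i=0,\qquad b_j^\top v_i\le-1\quad(j\ne i). \tag{4}$$

**(A2)** $B$ is *simplicial*: $\operatorname{rank}B=n-1$ and $\mu^\top B=0$ for some $\mu>0$.

**(A3)** For each $q\in[0,1]$ there is $x>0$ with $(I-qA)x\in\operatorname{image}B$.

The first two do not involve $W$, and every $B$ of rank $n$ is selective. Section VII gives examples with few inputs.

Our controller first saturates the network so that it forgets its initial state. It then steers it to some interior equilibrium, and finally moves that equilibrium to $r$.

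### A. LMI-based design of the local gains

Define the convex set of interior equilibria
$$\mathcal R=\{v\in\operatorname{int}\mathcal X:(I-A)v\in\operatorname{image}B\}.$$
Our test, in the unknowns $\bar P=\bar P^\top$, $Y$ and $u_r$, is
$$\begin{bmatrix}\bar P&*\\ A\bar P+BY&\bar P\end{bmatrix}\succ0,\qquad Bu_r=(I-A)r. \tag{5}$$
By the Lyapunov theorem and a Schur complement, (5) is feasible exactly when $(A,B)$ is stabilizable and $r\in\mathcal R$.

**Lemma IV.1** *(Necessity).* For any $B$, if $r\in\operatorname{int}\mathcal X$ is locally stabilizable, then (5) is feasible.

*Proof.* Choose $U$ so small that $x'-\alpha x\in(0,s)^n$ for all $x,x'\in U$. Along a trajectory in $U$ the threshold is inactive, so $x(t+1)-Ax(t)\in\operatorname{image}B$. Taking limits gives $r\in\mathcal R$.

Let $\nu\in\mathbb C^n$ satisfy $\nu^\top B=0$ and $\nu^\top A=\zeta\nu^\top$ with $|\zeta|\ge1$. Then $\nu^\top(x(t)-r)=\zeta^t\nu^\top(x(0)-r)$. Convergence from every $x(0)$ near $r$ forces $\nu=0$. By the Hautus test, $(A,B)$ is stabilizable. ∎

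Given a solution of (5), set
$$K_1=Y\bar P^{-1},\qquad K_2=B^\dagger(I-A)-K_1,\qquad A_K=A+BK_1 .$$
Scale $(\bar P,Y)$ so that $\bar P\succeq nI$. The norm $|y|=(y^\top\bar P^{-1}y)^{1/2}$ then satisfies $|y|\le\|y\|_\infty$. Fix $\rho\in[\alpha,1)$ and $\ell\ge1$ such that $|A_Ky|\le\rho|y|$ and $\|(W+BK_1)y\|_\infty\le\ell|y|$ for all $y$. Define the concave function
$$\varepsilon(v)=\frac{\beta}{\ell}\min_i\min\{v[i],\,\bar s-v[i]\}.$$
For $v\in\mathcal R$, the input $u=K_1x+K_2v$ gives $Wx+Bu=\beta v+(W+BK_1)(x-v)$. This vector lies in $[0,s]^n$ when $|x-v|\le\varepsilon(v)$. Hence
$$|x-v|\le\varepsilon(v)\ \Longrightarrow\ |f(x,K_1x+K_2v)-v|\le\rho|x-v|. \tag{6}$$

### B. Reaching an interior equilibrium

A *start-up sequence* consists of a constant input $\bar u$, states $\bar x_0,\dots,\bar x_N\in\mathcal X$ with $N\ge1$, and affine feedback laws $\kappa_1,\dots,\kappa_N$, such that
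$$[Wx+B\bar u]_0^s=\beta\bar x_0\ \ \forall x\in\mathcal X,\qquad \bar x_k=f(\bar x_{k-1},\kappa_k(\bar x_{k-1})),\qquad \bar x_N\in\mathcal R. \tag{7}$$
The construction under (A3) uses a fact about polynomials.

**Lemma IV.2** *(Nonnegative multipliers).* Let $\pi$ be a real polynomial that is positive on $[0,1]$. There is a nonzero polynomial $h$ with nonnegative coefficients such that $h(q)\pi(q)/(1-q)$ has nonnegative Taylor coefficients at $0$.

*Proof.* Factor out the real roots larger than one, so that $\pi=\pi_0\prod_j(1-a_jq)$ with $a_j\in(0,1)$ and $\pi_0>0$ on $[0,\infty)$. Pólya's theorem [14, §2.24] states that, for such a $\pi_0$, the polynomial $(1+q)^M\pi_0$ has nonnegative coefficients for all large $M$. With $h=(1+q)^M\prod_j\sum_{k=0}^{M-1}(a_jq)^k$,
$$\frac{h\pi}{1-q}=(1+q)^M\pi_0\cdot\frac{\prod_j(1-a_j^Mq^M)}{1-q}.$$
The last numerator has constant term $1$. The absolute values of its other coefficients sum to at most $\prod_j(1+a_j^M)-1$, which is less than $1$ for large $M$. The partial sums of its coefficients are then positive, and they are the Taylor coefficients of the last fraction. ∎

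**Lemma IV.3** *(Existence of a start-up sequence).* Let (5) be feasible for some $r\in\operatorname{int}\mathcal X$. Under any of (A1)–(A3), a start-up sequence exists.

*Proof.* We use repeatedly that $Wx$ is bounded on $\mathcal X$.

*Case (A1).* By (4), $B\sum_iv_i<0$, and in particular no $b_i$ vanishes. For large $M$, the input $\bar u=M\sum_iv_i$ satisfies (7) with $\bar x_0=0$. Put $c_i=\beta\alpha^{i-1}r[i]\in(0,s)$ and
$$\kappa_i(x)=\frac{c_i-w_i^\top x}{b_i^\top b_i}\,b_i+Mv_i,\qquad i=1,\dots,n.$$
Entry $i$ of $Wx+B\kappa_i(x)$ equals $c_i$. For large $M$, the other entries are negative throughout $\mathcal X$. Thus $f(x,\kappa_i(x))=\alpha x+c_ie_i$, and
$$\bar x_n=\sum_i\alpha^{n-i}c_ie_i=\beta\alpha^{n-1}r\in\mathcal R.$$

*Case (A2).* Here $\operatorname{image}B=\mu^\perp$. For each $i$, this space contains a vector that is positive in entry $i$ and negative elsewhere. Scaling it gives an input $u^i$ with $[Wx+Bu^i]_0^s=se_i$ on $\mathcal X$.

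Take $\bar u=u^1$ and $\bar x_0=\bar se_1$, and apply $u^1,\dots,u^n$ in turn. Every node receives both the value $s$ and the value $0$. Since $\alpha>0$, a positive entry stays positive, and an entry below $\bar s$ stays below $\bar s$. The state is therefore now interior, and it remains so under all inputs.

Let $g=(I-A)^\top\mu$, so that $\mathcal R=\{x\in\operatorname{int}\mathcal X:g^\top x=0\}$. Stabilizability gives $g\ne0$. Since $g^\top r=0$ and $r>0$, there are indices with $g[j]>0>g[k]$.

If the current state has $g^\top x=0$, we are done. Suppose $g^\top x>0$, the other sign being symmetric. Apply $u^k$ for as long as the resulting state still has $g^\top x>0$. This stops after finitely many steps, because repeating $u^k$ drives the state to $\bar se_k$. At the last such state,
$$g^\top f(x,u^k)\le0<g^\top f(x,u^j).$$
By continuity, some input on the segment between $u^j$ and $u^k$ gives $g^\top f(x,u)=0$.

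*Case (A3).* Taking $q=0$ shows that $\operatorname{image}B$ contains a positive vector. Hence some $\bar u$ satisfies (7) with $\bar x_0=0$.

Since $A_K$ is Schur, $\det(I-qA_K)>0$ on $[0,1]$. Let $G(q)=\operatorname{adj}(I-qA_K)B$. Condition (A3) is unchanged when $A$ is replaced by $A_K$. So for each $q\in[0,1]$ there is $v$ with $G(q)v>0$. This inequality is open in $(q,v)$ and convex in $v$. A partition of unity yields a continuous solution $v(q)$ on $[0,1]$, and uniform approximation yields a polynomial one. The polynomial vector $\psi=Gv$ satisfies
$$\psi(q)>0,\qquad (I-qA)\psi(q)\in\operatorname{image}B\qquad(0\le q\le1).$$

Apply Lemma IV.2 to each entry of $(1-\alpha q)\psi(q)$, and let $h$ be the product of the $n$ multipliers. It is a valid multiplier for every entry. For $\theta>0$, define $\bar x_1,\bar x_2,\dots$ by
$$\sum_{t\ge0}\bar x_{t+1}q^t=\theta\,\frac{h(q)\psi(q)}{1-q}. \tag{8}$$
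Multiplying (8) by $I-qA$ shows that $\bar x_{t+1}-A\bar x_t=B\kappa_{t+1}$ for some constant inputs $\kappa_{t+1}$. Multiplying it by $1-\alpha q$ shows that
$$W\bar x_t+B\kappa_{t+1}=\bar x_{t+1}-\alpha\bar x_t\ge0.$$
For $N=1+\deg(h\psi)$ we have $\bar x_N=\theta h(1)\psi(1)>0$ and $(I-A)\bar x_N\in\operatorname{image}B$. Choose $\theta$ so small that $\bar x_N$ is interior and $\bar x_{t+1}-\alpha\bar x_t\le s\mathbf 1$ for $t<N$. The threshold then leaves these vectors unchanged, and (7) holds. ∎

### C. Global controller

Fix a start-up sequence. Let $L_k\ge1$ be a Lipschitz constant of $x\mapsto f(x,\kappa_k(x))$ on $\mathcal X$ in the norm $|\cdot|$. For $\lambda\in[0,1]$, put
$$r_\lambda=(1-\lambda)\bar x_N+\lambda r,\qquad \varepsilon_\lambda=(1-\lambda)\varepsilon(\bar x_N)+\lambda\varepsilon(r),\qquad \underline\varepsilon=\min\{\varepsilon_0,\varepsilon_1\}.$$
Then $r_\lambda\in\mathcal R$, and $0<\underline\varepsilon\le\varepsilon_\lambda\le\varepsilon(r_\lambda)$ by concavity. Define
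$$\sigma_k=\frac{(k+1)\,\underline\varepsilon}{(N+1)\prod_{j=k+1}^NL_j}\quad(0\le k\le N),\qquad \bar\omega=\frac{(1-\rho)\sigma_0}{2}. \tag{9}$$
These radii satisfy $\sigma_N=\underline\varepsilon$ and $L_{k+1}\sigma_k+\sigma_0\le\sigma_{k+1}$.

Let $\lambda(x)$ be the largest $\lambda\in[0,1]$ with $|x-r_\lambda|\le\varepsilon_\lambda$. Let $k(x)$ be the largest $k<N$ with $|x-\bar x_k|\le\sigma_k$. Either may fail to exist. The controller is
$$\kappa(x)=\begin{cases}K_1x+K_2r_{\lambda(x)}&\text{if }\lambda(x)\text{ exists},\\ \kappa_{k(x)+1}(x)&\text{otherwise, if }k(x)\text{ exists},\\ \bar u&\text{otherwise.}\end{cases} \tag{10}$$
It is bounded on $\mathcal X$, and near $r$ it has the form $K_1x+K_2r$ used in [1].

**Theorem IV.4** *(Exact data-driven synthesis).* Let Assumption 1 hold for noise-free data, let $r\in\operatorname{int}\mathcal X$, and suppose one of (A1)–(A3) holds. The following are equivalent:

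1. $r$ is locally stabilizable;
2. the test (5) is feasible;
3. a bounded static state feedback makes $r$ globally exponentially stable.

In this case (10) is such a feedback. Moreover, there is $\gamma\ge1$ such that, for every $x(0)\in\mathcal X$ and every disturbance with $\sup_\tau\|\omega(\tau)\|_\infty\le\bar\omega$,
$$|x(t)-r|\le\gamma\rho^t|x(0)-r|+\frac{\sup_\tau\|\omega(\tau)\|_\infty}{1-\rho}\qquad(t\ge0). \tag{11}$$

*Proof.* Clearly 3) implies 1), and 1) implies 2) by Lemma IV.1. Assume 2). By Lemma IV.3 the controller (10) is defined, and it suffices to prove (11). Since clipping is nonexpansive in each entry,
$$x^+=f(x,\kappa(x))+d,\qquad |d|\le\|\omega\|_\infty\le\bar\omega.$$
Also, $\mathcal X$ has diameter at most $\bar s$ in the norm $|\cdot|$.

*Third branch.* By (7), $f(x,\bar u)-\bar x_0=\alpha(x-\bar x_0)$. If this branch is used at times $0,\dots,t-1$, then
$$|x(t)-\bar x_0|\le\alpha^t\bar s+\bar\omega/\beta\le\alpha^t\bar s+\sigma_0/2,$$
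where we used $1-\rho\le\beta$. Choose $T_0$ with $\alpha^{T_0}\bar s\le\sigma_0/2$. One of the first two branches is then active at some time $t\le T_0$.

*Second branch.* If $k(x)=k$, then
$$|x^+-\bar x_{k+1}|\le L_{k+1}\sigma_k+\bar\omega\le\sigma_{k+1}.$$
For $k+1<N$ this gives $k(x^+)\ge k+1$. For $k+1=N$ it gives $|x^+-r_0|\le\varepsilon_0$, so $\lambda(x^+)$ exists. The first branch is thus reached within $N$ further steps.

*First branch.* Let $\lambda=\lambda(x)$. By (6) and $\bar\omega\le(1-\rho)\underline\varepsilon/2$,
$$|x^+-r_\lambda|\le\rho\varepsilon_\lambda+\bar\omega\le\varepsilon_\lambda-(1-\rho)\underline\varepsilon/2.$$
Put
$$\eta=\frac{(1-\rho)\underline\varepsilon}{2(|r-r_0|+\varepsilon_0)},\qquad \lambda'=\min\{1,\lambda+\eta\}.$$
Then
$$|x^+-r_{\lambda'}|\le|x^+-r_\lambda|+\eta|r-r_0|\le\varepsilon_\lambda-\eta\varepsilon_0\le\varepsilon_{\lambda'}.$$
So the first branch remains active and $\lambda(x^+)\ge\lambda'$.

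Consequently $\lambda(x(t))=1$ for all $t\ge T:=T_0+N+\lceil1/\eta\rceil$. The set where $\lambda(x)=1$, namely $|x-r|\le\varepsilon_1$, is invariant. On it, (6) gives $|x^+-r|\le\rho|x-r|+\|\omega\|_\infty$.

Take $\gamma=\rho^{-T}\bar s/\varepsilon_1\ge1$. If $|x(0)-r|\le\varepsilon_1$, iterating the last inequality proves (11). Otherwise $\gamma\rho^t|x(0)-r|\ge\rho^{t-T}\bar s$. Then (11) follows from the diameter bound for $t\le T$, and by iterating from time $T$ for $t>T$. ∎

**Remark IV.5** *(Computational complexity and margins).* Checking (A1) takes $n$ linear programs, and (5) contains a single LMI of size $2n$. Under (A1) we have $N=n$ and may take $L_k=1$. Evaluating (10) then requires one scalar quadratic inequality and at most $n$ distance tests. The disturbance margin is $\bar\omega=(1-\rho)\underline\varepsilon/(2n+2)$, with $\underline\varepsilon\ge\beta\alpha^{n-1}\varepsilon(r)$ by concavity. It can be exponentially small in $n$, and the saturating inputs can be large. □

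## V. Data-Driven Control with Output Error Integration and Noise

By Proposition III.1, integrating all $n$ errors as in [1] requires full actuation. We integrate $C(x-r)$ instead, where $C\in\mathbb R^{l\times n}$ has full row rank. Consider the LMI
$$\begin{bmatrix}\bar P_a&*\\ A_a\bar P_a+B_aY_a&\bar P_a\end{bmatrix}\succ0,\qquad A_a=\begin{bmatrix}A&0\\ C&I\end{bmatrix},\quad B_a=\begin{bmatrix}B\\0\end{bmatrix}. \tag{12}$$
Given a solution, let $K_a=Y_a\bar P_a^{-1}$. The matrix $A_a+B_aK_a$ contracts the norm $|\chi|_a=(\chi^\top\bar P_a^{-1}\chi)^{1/2}$ by a factor $\rho_a<1$. Scale the solution so that $|\operatorname{col}\{y,0\}|_a\le|y|$ for all $y$.

Write $\chi=\operatorname{col}\{x-r,\xi\}$, where $\xi$ is the integrator state. Since $Wr+Bu_r=\beta r\in(0,s)^n$, there are $\varepsilon_a,\eta_a>0$ such that $|\chi|_a\le\varepsilon_a$ implies
$$x\in\mathcal X,\qquad Wx+B(u_r+K_a\chi)\in[\eta_a,s-\eta_a]^n.$$
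The controller is
$$(u,\xi^+)=\begin{cases}(u_r+K_a\chi,\ \xi+C(x-r))&\text{if }|\chi|_a\le\varepsilon_a,\\ (\kappa(x),\ 0)&\text{otherwise.}\end{cases} \tag{13}$$
Let $\mathcal P$ be the bounded set of pairs $p=\operatorname{col}\{x,u\}$ that the controller in use can produce, and put
$$\bar\omega_a=\min\{\bar\omega,\ \eta_a,\ (1-\rho)\varepsilon_a/2,\ (1-\rho_a)\varepsilon_a/2\}.$$

**Theorem V.1** *(Exact synthesis with error integration).* Assume the hypotheses of Theorem IV.4, and let (5) be feasible.

1. If (12) is feasible, then (13) makes $(r,0)$ globally asymptotically stable. If $\omega=\Delta p+\omega_0$, with constant $\Delta,\omega_0$ and $\|\Delta p+\omega_0\|_\infty\le\bar\omega_a$ on $\mathcal P$, then every trajectory converges and $Cx(t)\to Cr$ exponentially.
2. If (12) is infeasible, there are arbitrarily small constant disturbances under which no input makes the state converge to an interior point with $Cx=Cr$.

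*Proof.* 1) Let $\mathcal E=\{\chi:|\chi|_a\le\varepsilon_a\}$. If $t\ge1$ and $\mathcal E$ has not been visited before time $t$, then $\xi(t)=0$, and (11) gives $|\chi(t)|_a\le\gamma\rho^t\bar s+\varepsilon_a/2$. So $\mathcal E$ is reached in uniformly bounded time.

On $\mathcal E$ the threshold is inactive, and
$$\chi^+=F(\chi):=(A_a+B_aK_a)\chi+\operatorname{col}\{\omega,0\}.$$
The map $F$ is affine and sends $\mathcal E$ into $\vartheta\mathcal E$, where $\vartheta=(1+\rho_a)/2<1$. Its linear part is $\chi\mapsto\frac12(F(\chi)-F(-\chi))$, which therefore has norm at most $\vartheta$. Thus $\chi$ converges exponentially to a fixed point, at which the integrator equation gives $C(x-r)=0$. When $\omega=0$, the fixed point is $\chi=0$.

2) Since $(A,B)$ is stabilizable, the Hautus test for $(A_a,B_a)$ can fail only at the eigenvalue $1$. So there is a real pair $(\nu,\nu')\ne0$ with $\nu^\top B=0$ and $\nu^\top(I-A)=\nu'^\top C$. As $C$ has full row rank, $\nu\ne0$. An interior limit $x$ under a constant $\omega$ satisfies $(I-A)x-\omega\in\operatorname{image}B$. If also $Cx=Cr$, then
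$$\nu^\top\omega=\nu^\top(I-A)(x-r)=\nu'^\top C(x-r)=0.$$
This fails whenever $\omega$ is a nonzero multiple of $\nu$. ∎

Now suppose the samples were generated with $\|\omega\|_\infty\le\delta$, so that (2) holds only approximately. Let $\hat H=[\hat W\ \hat B]$ be any fitted model, for instance the least-squares one. Denote its rows by $\hat h_i^\top$, and let $\hat\delta=\max_i\|Q_i\hat h_i-Z_i^\top\|_\infty$.

**Corollary V.2** *(Noisy data).* Let Assumption 1 hold. Suppose $\hat H$ satisfies one of (A1)–(A3) and makes (5) feasible for an interior $r$. Design the controller for $\hat H$, and put
$$\delta'=\delta+(\delta+\hat\delta)\max_i\sup_{p\in\mathcal P}\|(Q_i^\dagger)^\top p\|_1.$$
Let the online disturbance also be bounded by $\delta$.

1. If $\delta'\le\bar\omega$, the true network under (10) satisfies (11) with $\delta'$ in place of the supremum.
2. If (12) is feasible for $\hat H$, $\delta'\le\bar\omega_a$, and the online disturbance is constant, then (13) gives $Cx(t)\to Cr$ for the true network.

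*Proof.* Let $h_i^\top$ be the rows of $H=[W\ B]$. The retained samples are unsaturated, so $\|Q_i(h_i-\hat h_i)\|_\infty\le\delta+\hat\delta$. Moreover, $p^\top(h_i-\hat h_i)=p^\top Q_i^\dagger Q_i(h_i-\hat h_i)$. The true network is therefore the fitted one with disturbance $(H-\hat H)p+\omega$, whose entries are bounded by $\delta'$ on $\mathcal P$. The proofs of Theorems IV.4 and V.1 apply to the fitted model. ∎

## VI. Necessity of the Conditions on the Input Matrix

Theorem IV.4 shows that, for selective or simplicial $B$, the test (5) is exact for every $W$ and every interior $r$. We now show that no other nonzero $B$ has this property.

**Theorem VI.1** *(Maximality of the class).* Let $B\ne0$ be neither selective nor simplicial. For any $\alpha\in(0,1)$ and $s>0$, there are $W$ and $r\in\operatorname{int}\mathcal X$ such that (5) is feasible, while some nonempty closed set $\mathcal T\subset\mathcal X\setminus\{r\}$ is invariant under all inputs.

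*Proof.* System (4) is infeasible for some $i$. By Farkas' lemma, there is $\mu\ne0$ with $\mu^\top B=0$ and $\mu[j]\ge0$ for $j\ne i$.

If $\mu>0$, the left kernel of $B$ has dimension at least two, because $B$ is not simplicial. We can then move $\mu$ along an independent kernel vector until an entry first vanishes. After scaling, we may thus assume that either $\mu[i]=-1$, or $\mu\ge0$ has a zero entry and $\mathbf 1^\top\mu=1$.

In each case we will choose $c\in\mathbb R^n$ and an interior $r$ with
$$c^\top B\ne0,\qquad c^\top r=\beta\mu^\top r\ne0. \tag{14}$$
Given these, pick $u_r$ with $c^\top Bu_r=\beta c^\top r$ and set
$$W=\frac{(\beta r-Bu_r)\,c^\top}{c^\top r}.$$
Then $Wr+Bu_r=\beta r$ and $W^2=0$. Hence $r\in\mathcal R$, the matrix $A$ is Schur, and (5) is feasible. Also $\mu^\top W=c^\top$. For every input, $y=Wx+Bu$ therefore satisfies $\mu^\top y=c^\top x$. Write $z=[y]_0^s$.

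*Case 1: $\mu[i]=-1$.* The vectors $a$ with $a[i]=-1$ and $a[j]\ge\max\{1,\mu[j]\}$ for $j\ne i$ span $\mathbb R^n$. Choose one with $a^\top B\ne0$, and an interior $r$ with $a^\top r<0$. Then $\mu^\top r\le a^\top r<0$. The vector $c=\beta(\mu^\top r/a^\top r)\,a$ is a positive multiple of $a$ and satisfies (14).

Let $\mathcal T=\{x\in\mathcal X:a^\top x\ge0\}$. For $x\in\mathcal T$ we have $\mu^\top y\ge0$, and we claim that $a^\top z\ge0$. This is clear if $z[j]=s$ for some $j\ne i$. Otherwise $y[j]\le z[j]$ for all $j\ne i$, so
$$y[i]\le\sum_{j\ne i}\mu[j]y[j]\le\sum_{j\ne i}a[j]z[j].$$
The right side is nonnegative, so it also bounds $z[i]$. This proves the claim, and $\mathcal T$ is invariant.

*Case 2: $\mu\ge0$, $\mathbf 1^\top\mu=1$ and $\mu[k]=0$.* Let $J$ be the support of $\mu$. Take $c=\beta(3\cdot\mathbf 1_J-e_k+\zeta)$, where $\|\zeta\|_1<1$ is chosen so that $c^\top B\ne0$. The vector $c-\beta\mu$ is positive on $J$ and negative at $k$, so it is orthogonal to some $r>0$. Scale $r$ so that $\mathbf 1^\top r<\bar s$. Then $r$ is interior and (14) holds.

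Let $\mathcal T=\{x\in\mathcal X:\mathbf 1_J^\top x\ge\bar s\}$. For $x\in\mathcal T$,
$$\mu^\top y=c^\top x\ge\beta(3\bar s-\bar s-\bar s)=s.$$
So $z[j]=s$ for some $j\in J$, and $\mathbf 1_J^\top x^+\ge\alpha\bar s+s=\bar s$. Again $\mathcal T$ is invariant. ∎

These networks admit data satisfying Assumption 1, since all samples near $(r,u_r)$ are unsaturated.

## VII. Case Studies

### A. Networks with few inputs

*Three inputs.* Let $b_j=(1,t_j,t_j^2)^\top$ with distinct $t_j$. For $v=(-t_i^2,2t_i,-1)^\top$ we get $b_j^\top v=-(t_j-t_i)^2$, so $B$ is selective for every $n$. Whatever $W$ is, every locally stabilizable interior reference is then globally stabilizable.

For $n\ge4$, no nonzero $B$ with fewer than three columns has this property. A simplicial $B$ has rank $n-1\ge3$. For a selective $B$, the first three rows of $[Bv_1\ Bv_2\ Bv_3]$ have zero diagonal and negative off-diagonal entries, and hence a nonzero determinant. All other nonzero matrices are excluded by Theorem VI.1 and (6).

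*Structural conditions.* Suppose $B$ is entrywise nonnegative, and no row has its support contained in that of another row. Then (4) holds with $v_i$ equal to zero on the support of $b_i$ and sufficiently negative elsewhere. Such patterns exist whenever $n\le\binom{m}{\lfloor m/2\rfloor}$, so $O(\log n)$ channels with arbitrary positive weights suffice.

*Random inputs.* Let $B$ have independent standard Gaussian entries, with $m>n/2$. By Wendel's theorem [15], $k$ independent standard Gaussian vectors in $\mathbb R^d$ lie in an open half-space through the origin with probability $\Pr[\mathrm{Bin}(k-1,\frac12)\le d-1]$. Apply this to the projections of the other $n-1$ rows onto $b_i^\perp$. Hoeffding's inequality and a union bound show that $B$ is selective with probability at least
$$1-n\exp\bigl(-2(m-n/2)^2/n\bigr).$$
This is at least $1-1/n$ when $m\ge n/2+\sqrt{n\ln n}$.

*One input.* Let $m=1$ and $B>0$, and suppose $A+BK$ is entrywise nonnegative and Schur for some $K$. Then $x=(I-q(A+BK))^{-1}B>0$ verifies (A3), although $A$ may be arbitrarily unstable. The same formula verifies (A3) for all nearby networks.

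### B. A network that no affine feedback stabilizes

Take $\alpha=s=\frac12$, so that $\mathcal X=[0,1]^2$, and
$$W=\begin{bmatrix}21/2&-5\\0&1/2\end{bmatrix},\qquad B=\begin{bmatrix}1\\-1\end{bmatrix},\qquad r=\begin{bmatrix}1/4\\1/2\end{bmatrix}.$$
Here $B$ is simplicial, $(A,B)$ is controllable and $Ar=r$. By Theorem IV.4, $r$ is globally exponentially stabilizable.

An affine feedback with equilibrium $r$ must be $u=K(x-r)$, with $K=[k_1\ k_2]$. Put $D=A+BK-I$. Local asymptotic stability requires $I+D$ to be Schur, so both
$$\tau=-\operatorname{tr}D=k_2-k_1-10,\qquad d=\det D=-5k_1-10k_2$$
lie in $(0,4)$. Solving for $k_1$ and $k_2$ gives
$$D(\mathbf 1-r)=\frac1{12}\begin{bmatrix}20-4\tau-d\\ 40+4\tau+d\end{bmatrix}>0.$$
At $x=\mathbf 1$ we then have $Wx+Bu=s\mathbf 1+D(\mathbf 1-r)>s\mathbf 1$, so $\mathbf 1$ is a second equilibrium. No stability certificate for affine state feedback can therefore solve this instance.

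## VIII. Conclusions and Future Work

For rich noise-free data and interior references, we have solved the stabilization problem exactly under each of (A1)–(A3). The first two conditions describe all nonzero input matrices for which the test is exact regardless of the connectivity. The controllers tolerate small disturbances and admit error integration. We have not characterized stabilizability for individual networks outside these classes, or for boundary references without full actuation, and our condition for noisy data is only sufficient. Input constraints and larger disturbance margins are further open directions.
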